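# Exact Isotropy in a Submodular Nearest-Neighbour MRF Model with Real-Valued Labels

Claude

*Autonomous unpublished manuscript*

**Abstract—** We construct a submodular pair potential on the label interval $[0,1]$ for which the 4-connected lattice measures straight edges exactly. A label is read as the covered fraction of a pixel. Every straight edge, at any angle and offset, is a global minimizer for its own boundary values, and its energy in each pixel is its Euclidean length there. The potential is explicit, translation invariant and independent of the mesh size $h$. Restricted to $2q+1$ values it has anisotropy $O(q^{-2})$, the best order possible for potentials of this kind. On a periodic planar domain, one graph cut then gives the minimum value of an isotropic Total Variation problem with finitely many ordered labels. The error is $O(h+q^{-2})$ for bounded data, and $O(h^2+q^{-2})$ for data that are Lipschitz in position and convex in the label. For unordered labels and bounded nonnegative data we obtain submodular expansion moves with asymptotic factor two for the Euclidean Potts model. A second potential, whose edges have unbounded width, has exactly the Euclidean perimeter as its continuum limit in any dimension.

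## I. INTRODUCTION

The simplest regularizer on an image lattice is

$$E(\mathbf x)=\sum_{(i,j)}V(x_i,x_j),\tag{1}$$

where $(i,j)$ runs over horizontally and vertically adjacent pixels. On an ordered label set, $V$ is *submodular* if $V(a,b)+V(a',b')\le V(a,b')+V(a',b)$ whenever $a\le a'$ and $b\le b'$. With finitely many labels, such an energy plus arbitrary data terms is minimized globally by one graph cut [1], [2]. The familiar drawback is metrication error: $V(a,b)=|a-b|$ overcharges a diagonal edge by a factor $\sqrt2$.

Nasihatkon and Hartley [3] reduce this error by using the Euclidean norm of the discrete gradient on 3-cliques. They show that for ordered labels only *mirrored* moves remain submodular, which excludes alpha-expansion [4] in general. For unordered labels their edge cost still varies with the angle by a factor of about $1.2$. This raises the question of whether a small fixed neighbourhood forces a choice between isotropy and graph cuts.

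Earlier results suggest that it does. Cut metrics approach Euclidean length as the neighbourhood grows [5]. For binary labels and a fixed neighbourhood, the limiting edge cost is a polyhedral norm, both for translation-invariant submodular cliques [6] and for periodic submodular pair weights [7]. Phase fields [8] become isotropic as the edge is spread over more and more pixels. The closest work to ours is the sharp phase field method [9]. It makes the energy of a thin edge exactly independent of its offset for a selected family of lattice directions, while its isotropy is approximate. Other directions have been treated by adapting the couplings to an estimated normal [10].

In this paper we show that no such choice is needed once the labels fill an interval. One fixed submodular potential in (1) is exact for all directions and offsets (Theorem 1). Pixel coverage is already used to *measure* the length of a given boundary [11]. A regularizer must also allow no cheaper labelling, and we prove that the energy of every labelling bounds the isotropic Total Variation of a nearby function (Theorem 2).

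We then treat ordered labels (Theorem 3), unordered labels (Theorem 4) and higher dimensions (Theorem 5). Theorem 3 makes no assumption on the dual solution. For comparison, the first-order energy estimate of [12] for real-valued denoising assumes a Lipschitz dual field, which need not exist [13]. For integer labels, [14] obtains the isotropic limit with two coupled meshes and integer programming.

We write $A\lesssim B$ for $A\le cB$. The constant $c$ never depends on $h$ or $q$, and it is absolute in Section IV-A.

## II. MOTIVATION

Submodularity gives $E(\mathbf x\wedge\mathbf x')+E(\mathbf x\vee\mathbf x')\le E(\mathbf x)+E(\mathbf x')$, where $\wedge$ and $\vee$ are the pixelwise minimum and maximum. Hence *sorting* finitely many labellings pixel by pixel does not increase their total energy.

### A. One Intermediate Label

Add the label $\frac12$ to the binary model, and take $V$ symmetric with

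$$V(0,\tfrac12)=V(\tfrac12,1)=\tfrac{\sqrt2}4,\qquad V(\tfrac12,\tfrac12)=1-\tfrac{\sqrt2}2 .$$

This potential is submodular. A horizontal edge through the pixel centres costs $V(\frac12,\frac12)+2V(0,\frac12)=1$ per column. A diagonal edge through the centres costs $4V(0,\frac12)=\sqrt2$ per column. Both values are exact.

### B. Finitely Many Labels

No finite label set can do this for all directions. Let $W\ge0$ be a submodular potential on $\{0,\dots,q\}$ with $W(0,0)=W(q,q)=0$. For a pair $p$ of coprime integers, consider the labellings $x_i=f(p\cdot i)$ with $f=0$ near $-\infty$ and $f=q$ near $+\infty$. Let $\varphi(p)$ be the infimum of their energies per period, so that $\varphi(p)/|p|$ is the edge cost per unit length. Longer periods are no cheaper, as one sees by sorting the translates of a labelling along the edge.

The following is a quantitative relative of [6], [7].

**Proposition 1.** *We have $\varphi(2q,1)\ge\varphi(q,1)+q\,\varphi(1,0)$. If the costs per unit length in these three directions are positive, the largest is at least $1+1/(16q^2)$ times the smallest.*

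*Proof:* First we reduce to nondecreasing $f$. Suppose $f(\tau)=0$ for $\tau\le0$ and $f(\tau)=q$ for $\tau>N$. Sort $J$ consecutive translates of $f$. At least $J-2N$ of the sorted functions are translates of the nondecreasing rearrangement of $f$, and the others have nonnegative energy. Letting $J\to\infty$ shows that the rearrangement costs no more than $f$.

Take $p=(2q,1)$. One period consists of $2q$ rows, each with the vertical edges to the next row. A nondecreasing $f$ has at most $q$ jumps, so at least $q$ of these rows equal the next row. Delete $q$ such rows in every period. Each deletion removes energy at least $\varphi(1,0)$, and what remains is admissible for $(q,1)$. This proves the inequality.

The ratio of the costs is therefore at least $(q+\sqrt{q^2+1})/\sqrt{4q^2+1}$. Now use $\sqrt{q^2+1}\ge q+0.41/q$ and $\sqrt{4q^2+1}\le2q+0.25/q$. ■

## III. THE AREA FRACTION MODEL

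We take $[0,1]$ as the label set. Suppose a half-plane covers an area $a\in(0,1)$ of a unit pixel and a length $y\in(0,1)$ of one of its sides. Its slope $m=m(y,a)$ relative to that side is determined by

$$\int_0^1\min\{1,\max\{0,\,y-mt\}\}\,dt=a,\tag{2}$$

where $t$ is the distance from the side. For $a\le\frac12$ this gives

$$m(y,a)=\begin{cases}2(y-a),&y\le2a,\\ y^2/(2a),&y\ge2a,\end{cases}\tag{3}$$

and in general $m(1-y,1-a)=-m(y,a)$.

Put $S=m/\sqrt{1+m^2}$, with $S(y,0)=1$ and $S(y,1)=-1$. Then $S$ is nondecreasing in $y$, and continuous and nonincreasing in $a$. Define

$$U(y,a)=c(a)+\int_0^yS(z,a)\,dz,$$

where $c(a)$ is fixed by

$$U(0,a)+U(1,a)+2U(a,a)=1.\tag{4}$$

From now on the potential in (1) is

$$\boxed{V(a,b)=\min_{0\le y\le1}\big[U(y,a)+U(y,b)\big].}\tag{5}$$

It extends the values in Section II-A.

**Lemma 1.** *$V$ is continuous, symmetric and submodular. It satisfies $V(1-a,1-b)=V(a,b)$, and it equals $|a-b|$ on $\{0,1\}^2$.*

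*Proof:* $U$ is continuous by dominated convergence. The function $U(1-y,1-a)$ has the same $y$-derivative as $U(y,a)$ and also satisfies (4), so the two are equal. Moreover $U(y,0)=y$ and $U(y,1)=1-y$. This gives everything except submodularity.

$U$ is submodular because $S$ is nonincreasing in $a$. Let $a\le a'$ and $b\le b'$, and let $y,y'$ attain (5) for $(a,b')$ and $(a',b)$. Using $y\wedge y'$ for $(a,b)$ and $y\vee y'$ for $(a',b')$ gives the required inequality. ■

For computation we restrict the labels to the $2q+1$ values

$$\mathcal L_q=\big\{\tfrac12(j/q)^4,\ 1-\tfrac12(j/q)^4:\ j=0,\dots,q\big\},$$

and we put $\mathcal L_\infty=[0,1]$. On $\mathcal L_q$, submodularity makes $V(a,b)$ a sum of unary terms and nonnegative multiples of $1(a\ge\ell)\,1(b<\ell')$ with $\ell,\ell'\in\mathcal L_q$. So (1) with any unary terms is a minimum cut problem, with $2q$ nodes and $O(q^2)$ arcs per pixel [1], [2].

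## IV. ISOTROPY OF THE AREA FRACTION MODEL

Let $Q$ be a unit pixel whose four sides $s$ have outer normals $n_s$. For $\mathbf y=(y_s)\in[0,1]^4$ put

$$G(\mathbf y,a)=\sum_sU(y_s,a),\qquad N(\mathbf y)=\sum_sy_sn_s .$$

Give each side in the lattice one variable, shared by its two pixels, and let $\mathbf y_i$ collect those of pixel $i$. By (5),

$$E(\mathbf x)=\min_y\sum_iG(\mathbf y_i,x_i).\tag{6}$$

We first study one term of this sum, and then the whole energy.

### A. Isotropy on a Single Pixel

Let $H$ be a half-plane with inner unit normal $\nu$ and $a=|H\cap Q|\in(0,1)$. Let $y_s^*$ be the length of $H\cap s$, and $L$ the length of the chord $\partial H\cap Q$.

If $\nu\cdot n_s=\sin\gamma$ with $|\gamma|\le\pi/2$, the slope relative to $s$ is $m=\tan\gamma$. Then $y_s^*=Y_a(\gamma)$, where for $a\le\frac12$

$$Y_a(\gamma)=\begin{cases}\max\{a+m/2,\,0\},&m\le2a,\\ \min\{\sqrt{2am},\,1\},&m\ge2a,\end{cases}\tag{7}$$

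and $Y_{1-a}(\gamma)=1-Y_a(-\gamma)$. The function $Y_a$ is continuous, nondecreasing and piecewise smooth.

**Lemma 2.** *Each $y_s^*$ minimizes $U(y,a)-(\nu\cdot n_s)y$ over $[0,1]$, and*

$$N(\mathbf y^*)=L\nu,\qquad G(\mathbf y^*,a)=L.\tag{8}$$

*Consequently, for all $\mathbf y\in[0,1]^4$, all $a\in[0,1]$ and all unit vectors $\nu$,*

$$G(\mathbf y,a)\ge\nu\cdot N(\mathbf y).\tag{9}$$

*Proof:* By (3) and (7), $S(z,a)\ge\nu\cdot n_s$ for $z>y_s^*$ and $S(z,a)\le\nu\cdot n_s$ for $z<y^*_s$. This is the first claim. The identity $N(\mathbf y^*)=L\nu$ is the divergence theorem for constant fields on $H\cap Q$.

Now rotate $H$ while keeping $a$ fixed, and denote the derivative in the angle by a dot. Except at finitely many angles, each side has either $\dot y_s^*=0$, or $0<y^*_s<1$ and $S(y_s^*,a)=\nu\cdot n_s$. Hence

$$\dot G=\sum_s(\nu\cdot n_s)\,\dot y_s^*=\nu\cdot(\dot L\nu+L\dot\nu)=\dot L .$$

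So the continuous function $G-L$ is constant. For a horizontal chord it is zero by (4). This proves (8).

Summing the first claim over $s$ gives $G(\mathbf y,a)-\nu\cdot N(\mathbf y)\ge L-L=0$. The cases $a=0,1$ follow by continuity. ■

Taking all $y_s$ equal in (9) shows that $U\ge0$. Next we need two quantitative forms of Lemma 2.

**Lemma 3.** *Let $\xi_0\in\mathbb R^2$ with $\sigma^2=1-|\xi_0|^2>0$. Choose the unit vector $\nu$ so that $\nu_k^2=\xi_{0,k}^2+\sigma^2/2$ and $\nu_k\xi_{0,k}\ge0$ for $k=1,2$. Let $H,a,\mathbf y^*,L$ be as above, and write $\nu\cdot n_s=\sin\gamma_s$. Then, for all $y\in[0,1]$, $|\gamma|\le\pi/2$ and $\mathbf y\in[0,1]^4$,*

$$U(y,a)-U(y_s^*,a)\ge(y-y_s^*)\sin\gamma-L(\gamma-\gamma_s)^2,\tag{10}$$

$$B(\mathbf y):=G(\mathbf y,a)-\xi_0\cdot N(\mathbf y)\ge\sigma^2L/4.\tag{11}$$

*Proof:* Both components of $\nu$ are nonzero, so $0<|\gamma_s|<\pi/2$. Put $\bar a=\min\{a,1-a\}$ and $X(\gamma)=Y_a(\gamma)-Y_a(-\gamma)$. By (7),

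$$X=\min\{m,\sqrt{2\bar am},1\}\qquad\text{for }m=\tan\gamma\ge0.$$

As a function of $m$, $X$ is thus odd, nondecreasing, and concave on $[0,\infty)$. Any such function satisfies $|X(m)-X(m')|\le2|m-m'|\,X(m')/m'$ for $m'\ne0$.

By (8), $X(\gamma_s)=L\sin\gamma_s$. As $Y_a$ is monotone, we obtain

$$|Y_a(\gamma)-y_s^*|\le|X(\gamma)-X(\gamma_s)|\le2L\cos\gamma_s\,|\tan\gamma-\tan\gamma_s|\le\frac{2L|\gamma-\gamma_s|}{\cos\gamma}.$$

Let $P(\gamma)=\min_y[U(y,a)-y\sin\gamma]$. The minimum is attained at $Y_a(\gamma)$, so $P'=-Y_a\cos\gamma$. The derivative of $P(\gamma)+y_s^*\sin\gamma$ is therefore at most $2L|\gamma-\gamma_s|$ in modulus. Integrating from $\gamma_s$ gives (10).

By (8), $\sum_sP(\gamma_s)=0$. Also $B(\mathbf y)\ge\sum_sP(\arcsin(\xi_0\cdot n_s))$. Subtract these and pair opposite sides. With $\theta_k=\arcsin|\nu_k|$, this gives

$$B(\mathbf y)\ge\sum_{k=1}^2\int_{\arcsin|\xi_{0,k}|}^{\theta_k}X(\gamma)\cos\gamma\,d\gamma .$$

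On $[0,\theta_k]$, concavity gives $X(\gamma)\ge L\cos\theta_k\tan\gamma\ge L\cos\theta_k\sin\gamma$. So the $k$-th integral is at least $\sigma^2L\cos\theta_k/4$. Finally, $\cos\theta_1+\cos\theta_2=|\nu_2|+|\nu_1|\ge1$. ■

For $\xi_0=0$ the chord is diagonal and $L=2\sqrt{\bar a}$. With all $y_s$ equal, (11) then gives $U(y,a)\ge\sqrt{\bar a}/8$. For $a\le\frac12$ and $z\ge2\sqrt a$ we have $S(z,a)\ge\frac12$, so also $U(y,a)\ge(y-2\sqrt a)/2$. These two bounds give $|y-a|\le18\,U(y,a)$, and by symmetry this holds for all $a$. Hence

$$\min\{a,1-a\}+|a-b|\lesssim V(a,b).\tag{12}$$

The next lemma extends (9) from constant vectors to slowly varying fields, with no error term. Given a field $\xi$, choose for each side $s$ a unit tangent $\tau_s$ such that $\xi\cdot\tau_s\ge0$ at the midpoint of $s$. Let $s(y)$ be the segment of $s$ of length $y$ at the end towards which $\tau_s$ points.

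**Lemma 4.** *Let $\eta=1/250$. Let $\xi$ be a $C^1$ field on $Q$ with $|\xi|<1$ and with value $\xi_0$ at the centre. Suppose that on $Q$*

$$|e\cdot(\xi-\xi_0)|\le\eta\,(1-e\cdot\xi_0)\quad\text{for every unit vector }e.\tag{13}$$

*Then for each $a\in[0,1]$ there is a set $A\subseteq Q$ of area $a$ such that, for all $\mathbf y$,*

$$G(\mathbf y,a)\ge\sum_s\int_{s(y_s)}\xi\cdot n_s-\int_A\operatorname{div}\xi.\tag{14}$$

*Proof:* For $a=0$ we have $G=\sum y_s$, and for $a=1$ we have $G=\sum(1-y_s)$. In these cases (14) follows from $|\xi|<1$ and the divergence theorem. Otherwise take $H$ from Lemma 3 and put $A=H\cap Q$.

Write $\xi=\xi_0+\eta v$. By (13), both vectors $\xi_0\pm v$ lie in the unit disc, so $|v|\le\sigma$. Since $\nu\cdot\xi_0\ge|\xi_0|^2=1-\sigma^2$, (13) also gives $|\nu\cdot v|\le\sigma^2$.

By the divergence theorem, (14) is equivalent to $B(\mathbf y)\ge\eta(T_1+T_2+T_3)$, where

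$$T_1=\int_{\partial H\cap Q}v\cdot\nu,\qquad T_2=\sum_s\Big(\int_{s(y_s^*)}-\int_{H\cap s}\Big)v\cdot n_s,\qquad T_3=\sum_s\Big(\int_{s(y_s)}-\int_{s(y_s^*)}\Big)v\cdot n_s .$$

We have $T_1\le\sigma^2L$ at once.

A term of $T_2$ vanishes unless $0<y_s^*<1$ and $\nu\cdot\tau_s<0$. In that case $\xi_0\cdot\tau_s\le0$, whereas $\xi\cdot\tau_s\ge0$ at the midpoint. So $|\xi_0\cdot\tau_s|\le\eta\sigma$. Then (13) with $e=\pm n_s$ gives

$$|v\cdot n_s|\le1-(\xi_0\cdot n_s)^2=\sigma^2+(\xi_0\cdot\tau_s)^2\le2\sigma^2 .$$

The two segments differ in a set of length $2\min\{y_s^*,1-y_s^*\}$. This is at most $2L$, because the chord runs from $s$ to another side. Thus $T_2\le16\sigma^2L$.

A term of $T_3$ equals $(y_s-y_s^*)\,\bar v\cdot n_s$, where $\bar v$ is an average of $v$. The vector $\xi'=\xi_0+\bar v$ lies in the unit disc. Define $\gamma\in[-\frac\pi2,\frac\pi2]$ by $\sin\gamma=\xi'\cdot n_s$. Then

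$$\cos(\gamma-\gamma_s)\ge\nu\cdot\xi'\ge1-2\sigma^2,$$

so $(\gamma-\gamma_s)^2\le\pi^2\sigma^2$. By (10), the term is at most

$$U(y_s,a)-U(y_s^*,a)-(y_s-y_s^*)\,\xi_0\cdot n_s+\pi^2\sigma^2L .$$

Summing over $s$ and using $B(\mathbf y^*)\ge0$ gives $T_3\le B(\mathbf y)+40\sigma^2L$.

Altogether, (11) yields $T_1+T_2+T_3\le B(\mathbf y)+57\sigma^2L\le229\,B(\mathbf y)$. ■

Finally we round the labels. For $a\le\frac12$, let $a'=0$ if $a<\frac12q^{-4}$, and otherwise let $a'$ be the least element of $\mathcal L_q$ with $a'\ge a$. Extend this by $(1-a)'=1-a'$.

**Lemma 5.** *For every half-plane as in Lemma 2, $|a'-a|\lesssim q^{-1}$ and $G(\mathbf y^*,a')-L\lesssim q^{-2}$.*

*Proof:* By symmetry assume $a<\frac12$.

Suppose $a'=0$, so that $G(\mathbf y^*,a')=\sum_sy_s^*$. The set $H\cap Q$ is a triangle or a trapezoid. The sum is at most $L+\sqrt{2a}$ in the first case and equals $1+2a\le L+2a$ in the second. Both bounds are at most $L+q^{-2}$.

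Otherwise $0\le a'-a\lesssim a^{3/4}/q$. By (8) and (9), $b\mapsto G(\mathbf y^*,b)$ is minimal at $b=a$. So it suffices to bound its second derivative by $O(b^{-3/2})$ on $(0,\frac12)$.

Up to a constant, this function is a fixed linear combination of integrals $\int_0^yS(z,b)\,dz$ with $y$ independent of $b$, and of the smooth function

$$\int_0^bS(z,b)\,dz=\tfrac12\big(1-\sqrt{1+4b^2}\big).$$

By (3), $m(z,b)$ is $C^1$ and piecewise smooth in $b$. For $z<2b$ we have $|\partial_b^2S|\lesssim1$. For $z>2b$ we have $\partial_bm=-m/b$ and $\partial_b^2m=2m/b^2$, so $|\partial_b^2S|\lesssim b^{-2}(1+m^2)^{-1}$ with $m=z^2/(2b)$. Integrating in $z$ gives $O(b^{-3/2})$. ■

### B. Isotropy of the Energy Function

On the infinite lattice, we call a labelling a *global minimizer* if no change at finitely many pixels lowers the energy. Our main result is the following.

**Theorem 1.** *Let $V$ be the submodular potential (5). Let $H$ be any open half-plane, and let $x_i=|H\cap Q_i|$ for the unit pixels $Q_i$, $i\in\mathbb Z^2$.*

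- *(i) On every side, the covered length $y^*$ attains the minimum in (5). The energy $G(\mathbf y_i^*,x_i)$ of each pixel equals the Euclidean length of $\partial H$ in that pixel. A side contained in $\partial H$ is counted in its covered pixel.*
- *(ii) The labelling $\mathbf x$ is a global minimizer.*
- *(iii) With labels restricted to $\mathcal L_q$, the edge cost of Section II-B satisfies $1\le\varphi(p)/|p|\le1+O(q^{-2})$, uniformly in $p$.*

*Proof:* In every pixel, each $y_s^*$ minimizes $U(y,x_i)-(\nu\cdot n_s)y$, and $G(\mathbf y^*_i,x_i)=\nu\cdot N(\mathbf y^*_i)$ is the stated length. For $0<x_i<1$ this is Lemma 2. For $x_i\in\{0,1\}$ it follows from $U(y,0)=y$ and $U(y,1)=1-y$. The two pixels sharing a side have opposite normals $n_s$, so their linear terms cancel. This proves (i).

Let $\mathbf x'$ differ from $\mathbf x$ at finitely many pixels. Let $I$ consist of these pixels and their neighbours. Choose optimal side variables $y'$ for $\mathbf x'$, with $y'=y^*$ between unchanged pixels. Interior sides cancel in $\sum_IN$, so (9) gives

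$$\sum_{i\in I}G(\mathbf y'_i,x_i')\ge\nu\cdot\sum_{i\in I}N(\mathbf y_i')=\nu\cdot\sum_{i\in I}N(\mathbf y_i^*)=\sum_{i\in I}G(\mathbf y_i^*,x_i).$$

This proves (ii).

The same cancellation over one period gives the lower bound in (iii). The upper bound follows from Lemma 5, since a line cuts $O(|p|)$ pixels per period. ■

By Proposition 1, the order $q^{-2}$ in (iii) is optimal.

We now pass to arbitrary labellings. Divide the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ into pixels of side $h=1/n$, and let $\bar x$ be the piecewise constant function with values $x_i$. We write $\mathrm{TV}$ for the isotropic Total Variation and $\mathrm{Per}$ for the Euclidean perimeter. Let $\rho_h(z)$ be the probability density on $\mathbb R^2$ proportional to $e^{-|z|/(250h)}$. This kernel is used only in the analysis.

**Theorem 2.** *For every labelling $\mathbf x$ with values in $[0,1]$ there is a function $u:\mathbb T^2\to[0,1]$ whose mean on each pixel $i$ is $x_i$ and for which*

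$$\mathrm{TV}(\rho_h*u)\le hE(\mathbf x).$$

*Proof:* Let $\zeta$ be a smooth field with $|\zeta|<1$, and put $\xi=\rho_h*\zeta$. For a unit vector $e$, the function $1-e\cdot\xi$ is the convolution of $\rho_h$ with a positive function. Between the centre of a pixel and any other point of it, this function therefore changes by a factor of at most $\exp(\eta/\sqrt2)<1+\eta$. So (13) holds in every pixel.

Choose one tangent $\tau_s$ per side. Apply Lemma 4 in each rescaled pixel, with $a=x_i$ and the optimal side variables of (6). The side integrals cancel in the sum. If $u_\zeta$ is the indicator of the union of the sets $A$, we obtain

$$-\int u_\zeta\operatorname{div}(\rho_h*\zeta)\le hE(\mathbf x).$$

The functions $u:\mathbb T^2\to[0,1]$ with pixel means $x_i$ form a convex, weak-\* compact set, which contains $u_\zeta$. The left side is bilinear and separately continuous in $(u,\zeta)$. By the minimax theorem [15], a single $u$ satisfies the inequality for all $\zeta$. The supremum of the left side over $\zeta$ is $\mathrm{TV}(\rho_h*u)$. ■

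Suppose that $hE(\mathbf x)\lesssim1$, and put $v=\rho_h*u$. On pixel $i$ the mean of $|u-x_i|$ is at most $2\min\{x_i,1-x_i\}$. So (12) gives

$$\mathrm{TV}(\bar x)\lesssim1,\qquad\int\min\{\bar x,1-\bar x\}+\|u-\bar x\|_1+\|v-\bar x\|_1\lesssim h.\tag{15}$$

For a Lipschitz function $g$ we gain one order:

$$\Big|\int g\,(v-\bar x)\Big|\lesssim h^2\operatorname{Lip}(g).\tag{16}$$

Indeed, this integral equals

$$\int(\rho_h*g)(u-\bar x)-\frac12\iint\rho_h(z)\,[g(p+z)-g(p)]\,[\bar x(p+z)-\bar x(p)]\,dp\,dz .$$

Since $u-\bar x$ has mean zero on each pixel, the first term is $\lesssim h\operatorname{Lip}(g)\|u-\bar x\|_1$ in modulus. The second is bounded by $\operatorname{Lip}(g)\,\mathrm{TV}(\bar x)\int|z|^2\rho_h$.

#### 1) Ordered Labels

For $w:\mathbb T^2\to\{0,\dots,M\}$ consider

$$F(w)=\mathrm{TV}(w)+\sum_{k=1}^M\int_{\{w\ge k\}}g_k .$$

Here $g_k$ is the data cost of label $k$ minus that of label $k-1$. The data are *convex in the label* if $g_1\le\dots\le g_M$, which is automatic for two labels.

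Following the layered construction of [1], give pixel $i$ the values $x_i^1\ge\dots\ge x_i^M$ in $\mathcal L_q$. The value $x_i^k$ stands for the fraction of the pixel on which $w\ge k$. Put

$$F_h(\mathbf x)=\sum_{k=1}^M\Big[hE(\mathbf x^k)+\int g_k\bar x^k\Big].$$

The order constraints are arcs of infinite capacity. So for finite $q$, one graph cut minimizes $F_h$ globally.

**Theorem 3.** *Fix $M$ and bounded measurable $g_1,\dots,g_M$. For $1\le q\le\infty$,*

$$|\min F_h-\min F|\lesssim h+q^{-2}.$$

*If the $g_k$ are Lipschitz and the data are convex in the label, then*

$$|\min F_h-\min F|\lesssim h^2+q^{-2}.$$

*The constants depend only on $M$ and the functions $g_k$.*

*Proof:* We begin with the lower bound on $\min F_h$. Let $\mathbf x$ be a minimizer. Comparison with the zero labelling gives $hE(\mathbf x^k)\lesssim1$. Take $v^k=\rho_h*u^k$ from Theorem 2, and sort these functions pointwise into $\tilde v^1\ge\dots\ge\tilde v^M$. Sorting does not increase the sum of their Total Variations. With $w_t=\sum_k1(\tilde v^k>t)$, the coarea formula gives

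$$\min F\le\int_0^1F(w_t)\,dt\le\sum_k\Big[hE(\mathbf x^k)+\int g_k\tilde v^k\Big].$$

Sorting also does not increase the $\ell^1$ distance to an ordered vector. By (15), the right side is thus at most $F_h(\mathbf x)+O(h)$. For convex data we have $\sum g_k\tilde v^k\le\sum g_kv^k$. If the data are also Lipschitz, (16) then improves the error to $O(h^2)$.

For the upper bound, let $w$ minimize $F$; it exists by compactness in $BV$. Fix a level set $\Omega=\{w\ge k\}$ and put $\Lambda=\max_l\|g_l\|_\infty$. Comparing $w$ with $w-1_\Omega+1_A$ gives

$$\mathrm{Per}(\Omega)\le\mathrm{Per}(A)+\Lambda|A\triangle\Omega|\quad\text{for every }A.$$

In dimension two, a set with this property has an embedded $C^1$ boundary, after modification on a null set [16, Part III]. Its first variation bounds the curvature by $\Lambda$. So $\partial\Omega$ is a compact $C^{1,1}$ curve, possibly empty or disconnected. Its signed distance $\delta$, positive in $\Omega$, is $C^{1,1}$ near $\partial\Omega$.

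We may assume that $h$ is small. After translating $\Omega$ by less than $h^2$, we may also assume that no pixel corner lies on $\partial\Omega$. On a pixel meeting $\partial\Omega$, the function $\delta$ is within $O(h^2)$ of an affine function with unit gradient. Its signs at the four corners therefore cannot alternate: the two diagonal sums of an affine function agree, so all four values would be $O(h^2)$.

On each side whose ends have different signs, choose a point of $\partial\Omega$. Each pixel has zero or two chosen points, and in the latter case we join them by a chord. These $O(1/h)$ chords bound a polygonal set $\Pi$ that contains the same pixel corners as $\Omega$.

By Rolle's theorem, each chord has a point $p_0$ at which $\nabla\delta$ is normal to it. On that pixel,

$$\delta(p)=\nabla\delta(p_0)\cdot(p-p_0)+O(h^2).$$

Testing a corner at distance at least $h/2$ from the line of the chord shows that $\nabla\delta(p_0)$ is the inner normal $\nu_\Pi$. Hence $|\delta|\lesssim h^2$ on $\Pi\triangle\Omega$ in this pixel. The affine approximation gives the same bound in pixels without a chord. Thus $|\Pi\triangle\Omega|\lesssim h^2$.

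Let $\xi$ be a Lipschitz field equal to $\nabla\delta$ near $\partial\Omega$. On $\partial\Pi$ the unit vectors $\xi$ and $\nu_\Pi$ differ by $O(h)$, so

$$(1-O(h^2))\,\mathrm{Per}(\Pi)\le-\int_\Pi\operatorname{div}\xi=\mathrm{Per}(\Omega)+O(h^2).$$

Let $\mathbf z^k$ consist of the rounded area fractions of $\Pi$. Use the covered lengths of $\Pi$ as side variables in (6). Then (8) and Lemma 5 give

$$hE(\mathbf z^k)\le\mathrm{Per}(\Omega)+O(h^2+q^{-2}).$$

In $L^1$, the function $\bar z^k$ is within $O(h^2+h/q)$ of the pixel means of $1_{\{w\ge k\}}$. These means are ordered in $k$. Sorting the layers $\mathbf z^k$ therefore gives an admissible labelling, and increases neither their total energy nor their total distance to the means.

Finally, replacing $1_\Omega$ by its pixel means changes $\int g_k1_\Omega$ by $O(h)$ for bounded $g_k$, and by $O(h^2)$ for Lipschitz $g_k$. Since $h/q\le h^2+q^{-2}$, both upper bounds follow. ■

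#### 2) Unordered Labels

For a partition $A=(A_1,\dots,A_M)$ of $\mathbb T^2$ with $M\ge2$, the Euclidean Potts energy is

$$F^{\mathrm P}(A)=\sum_k\Big[\tfrac12\mathrm{Per}(A_k)+\int_{A_k}g_k\Big].$$

As pixel labels we take the set $\mathcal U$ of vectors in $\mathcal L_q^M$ whose two largest entries sum to one. We put

$$F^{\mathrm P}_h(\mathbf x)=\sum_k\Big[\tfrac12hE(\mathbf x^k)+\int g_k\bar x^k\Big].$$

An *expansion move* for the label $\alpha$ has one variable $z_i\in\mathcal L_q$ per pixel, and makes the update

$$x_i^\alpha\leftarrow x_i^\alpha\vee z_i,\qquad x_i^k\leftarrow x_i^k\wedge(1-z_i)\quad(k\ne\alpha).\tag{17}$$

For binary values this is alpha-expansion [4]. The choice $z_i=0$ preserves the current state, as required in [3].

**Theorem 4.** *The move (17) preserves $\mathcal U$, and for finite $q$ an optimal move is found by one graph cut. Fix bounded measurable $g_k\ge0$, and let $h\to0$ and $q\to\infty$. Then $\min F_h^{\mathrm P}\to\min F^{\mathrm P}$. Moreover, any labellings $\mathbf x_h$ that no expansion move improves satisfy*

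$$\limsup F_h^{\mathrm P}(\mathbf x_h)\le2\min F^{\mathrm P}.$$

*Proof:* Let $t\ge\frac12$ be the largest entry of a label.

- If this entry is at $\alpha$, the two largest entries become $t\vee z$ and $1-(t\vee z)$.
- If it is elsewhere and $z\le1-t$, they remain $t$ and $1-t$.
- In the remaining case they become $z$ and $1-z$.

So $\mathcal U$ is preserved. In each layer, (17) is monotone in $z_i$, in the same direction at all pixels. Each pair term is therefore submodular in $(z_i,z_j)$, and the optimal move is a graph cut.

By (15), labellings of bounded energy have a subsequence whose layers converge in $L^1$ to indicator functions. These form a partition, since the binary vectors in $\mathcal U$ are the coordinate vectors. Theorem 2 and the lower semicontinuity of $\mathrm{TV}$ give $\liminf\min F_h^{\mathrm P}\ge\min F^{\mathrm P}$.

Partitions of finite perimeter can be approximated, in area and in perimeter, by polygonal ones [17]. So for both upper bounds it suffices to compare with a fixed polygonal partition $A$. Translate it by a vector of length at most $r$, such that none of its edges lies on a grid line. Let $\mathbf z$ consist of its rounded area fractions, with arbitrary labels from $\mathcal U$ at the $O(1)$ pixels near its vertices. By (8) and Lemma 5,

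$$hE(\mathbf z^k)\le\mathrm{Per}(A_k)+O(h+q^{-2}).$$

As $r$ is arbitrary, the minima converge.

For the last claim we adapt the argument of [4]. The move $z\equiv1$ shows that $F^{\mathrm P}_h(\mathbf x_h)\lesssim1$. Fix $0<\epsilon<\frac14$. Call a neighbouring pair *good* if its two labels in $\mathbf x_h$ are within $\epsilon$, entry by entry, of the same coordinate vector. By (12), only $O_\epsilon(1/h)$ pairs are not good.

Call a pair a *boundary pair* for $\alpha$ if $(z_i^\alpha,z_j^\alpha)$ is neither $(0,0)$ nor $(1,1)$. There are $O(1/h)$ boundary pairs, all within $O(h)$ of the translated interfaces. For a uniformly random translation of length at most $r$, a given pair is a boundary pair with probability $O_r(h)$. We can thus choose the translation so that only $O_{\epsilon,r}(1)$ boundary pairs are not good.

Apply (17) with $\mathbf z^\alpha$. Pairs of type $(0,0)$ are unchanged, and pairs of type $(1,1)$ now cost nothing. By Lemma 1, a good boundary pair now costs at most $h[V(z_i^\alpha,z_j^\alpha)+\omega(\epsilon)]$, where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

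This move does not improve $\mathbf x_h$. So the terms of $F^{\mathrm P}_h(\mathbf x_h)$ that involve a pixel with $z_i^\alpha>0$ sum to at most

$$\mathrm{Per}(A_\alpha)+\int_{A_\alpha}g_\alpha+O(\omega(\epsilon)+r)+o(1).$$

All terms are nonnegative, and each is counted for some $\alpha$. Sum over $\alpha$, pass to the limit in $h$ and $q$, and then let $\epsilon,r\to0$. ■

## V. HIGHER DIMENSIONS

The rotation argument of Lemma 2 is planar. In dimension $d$ we read a label as a signed distance in $[-\infty,\infty]$, a variable also used for phase fields in [18], and obtain exactness from a band-limited kernel.

For small $\epsilon>0$ let

$$K(t)=\frac{\epsilon\,(\cosh1-\cos\epsilon t)}{\pi\sinh1\,(1+\epsilon^2t^2)}.$$

This is a positive probability density. Its Fourier transform is $\hat K(\omega)=\sinh\big((1-|\omega|/\epsilon)^+\big)/\sinh1$. For $0<\lambda\le1$ define $K_\lambda$ by

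$$\hat K_\lambda(\omega)=\hat K(\omega)\,\frac{\lambda\omega/2}{\sin(\lambda\omega/2)}.$$

As a function of $\omega/\epsilon$, the difference $\hat K_\lambda-\hat K$ has $L^1$ norm $O(\epsilon^2)$, and its derivative has variation $O(\epsilon^2)$. Hence $|K_\lambda-K|\lesssim\epsilon^3/(1+\epsilon^2t^2)$, uniformly in $\lambda$ and small $\epsilon$. Fix $\epsilon$ so small that $K/2\le K_\lambda\le2K$.

The function $\Phi_\lambda(t)=\int_{-\infty}^tK_\lambda$ then increases strictly from $0$ to $1$. Taking Fourier transforms shows that

$$\Phi_\lambda(t+\tfrac\lambda2)-\Phi_\lambda(t-\tfrac\lambda2)=\lambda K(t).\tag{18}$$

With $K(\pm\infty)=0$, define

$$D(a,b)=\int_0^1\Big(\big[\Phi_\lambda(b-\tfrac\lambda2)-\Phi_\lambda(a+\tfrac\lambda2)\big]^++\big[\Phi_\lambda(a-\tfrac\lambda2)-\Phi_\lambda(b+\tfrac\lambda2)\big]^+\Big)d\lambda,$$

$$V_d(a,b)=D(a,b)+\frac{K(a)+K(b)}{4d}.$$

Let $E_d$ be the sum of $V_d$ over nearest neighbours. For $|r|\le1$ put

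$$J_r(t)=\frac{\operatorname{sign}r}2\int_0^{|r|}\big[\Phi_\lambda(t+\tfrac\lambda2)+\Phi_\lambda(t-\tfrac\lambda2)\big]d\lambda .$$

Then $J_r(-\infty)=0$ and $J_r(\infty)=r$, and $J_1$ identifies the label set with $[0,1]$. On the torus $\mathbb T^d$ with mesh $h$, we identify a labelling with the piecewise constant function with values $J_1(x_i)$.

**Theorem 5.** *For every $d\ge2$, the potential $V_d$ is continuous, symmetric, nonnegative and submodular, and the following hold.*

- *(i) For every unit vector $\nu$ and every real $t$, the labelling $x_i=\nu\cdot i-t$ of $\mathbb Z^d$ is a global minimizer.*
- *(ii) As $h\to0$, labellings with $h^{d-1}E_d$ bounded have a subsequence converging in $L^1$ to an indicator $1_\Omega$. Along any sequence converging to $1_\Omega$, we have $\liminf h^{d-1}E_d\ge\mathrm{Per}(\Omega)$.*
- *(iii) Every $1_\Omega$ of finite perimeter is a limit of labellings with $h^{d-1}E_d\to\mathrm{Per}(\Omega)$.*

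*Thus $h^{d-1}E_d$ $\Gamma$-converges to the Euclidean perimeter.*

*Proof:* Each term in $D$ is a convex function of a difference of increasing functions of $a$ and $b$, so it is submodular. The other properties of $V_d$ are immediate.

The first bracket in $D$ is positive exactly when $\lambda<b-a$. For $r\ge0$, keep only this bracket, integrate over $0<\lambda<r$, and drop the positive part. By (18),

$$D(a,b)+\tfrac{r^2}4\big(K(a)+K(b)\big)\ge J_r(b)-J_r(a),\tag{19}$$

with equality for $b=a+r$. Exchanging $a$ and $b$ covers $r<0$.

Apply (19) to each pair $(i,i+e_k)$ with $r=\nu_k$. Since $\sum_k\nu_k^2=1$, the left sides give every node the unary term $K(x_i)/2$, exactly as $E_d$ does. The right sides telescope, and equality holds for $x_i=\nu\cdot i-t$. This proves (i).

For (ii), the cases $r=\pm1$ give $|J_1(b)-J_1(a)|\le d\,V_d(a,b)$, and hence compactness in $BV$. Also $h^d\sum_iK(x_i)\to0$, so any limit is an indicator $1_\Omega$. Along a convergent sequence, $J_r(x_i)\to r1_\Omega$ in $L^1$.

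Let $\mu$ be a weak limit of the measures that place mass $h^{d-1}V_d(x_i,x_{i+e_k})$ at $hi$ for each $i$ and $k$. Multiply (19) by $h^{d-1}\psi(hi)$, where $\psi\ge0$ is smooth, and sum by parts. Regrouping the unary terms costs $O(h)$, so

$$\int\psi\,d\mu\ge-\int_\Omega\nu\cdot\nabla\psi .$$

Thus $\mu\ge\nu\cdot\nabla1_\Omega$ as measures, for every unit $\nu$. It follows that $\mu\ge|\nabla1_\Omega|$, which proves (ii).

For (iii), by density it suffices to treat smooth $\Omega$. Let $\delta$ be its signed distance, and put $x_i=\delta(hi+\tau)/h$ with $\tau$ uniform in $[0,h)^d$. The mean of $h^{d-1}E_d$ is

$$\frac1h\int_{\mathbb T^d}\sum_kV_d\Big(\frac{\delta(p)}h,\frac{\delta(p+he_k)}h\Big)dp .$$

For $|a-b|\le1$ we have $V_d(a,b)\lesssim(1+a^2)^{-1}$. So the region outside a fixed tubular neighbourhood of $\partial\Omega$ contributes $O(h)$. Inside it, use the coarea formula and dominated convergence. By equality in (19), the limiting density at a boundary point with normal $\nu$ is

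$$\sum_k\int_{\mathbb R}V_d(t,t+\nu_k)\,dt=\sum_k\int_{\mathbb R}\big[J_{\nu_k}(t+\nu_k)-J_{\nu_k}(t)\big]dt=\sum_k\nu_k^2=1 .$$

For each $h$ choose a shift $\tau$ whose energy is at most the mean. Together with (ii), this proves (iii). ■

## VI. CONCLUSION

With an interval of labels, exact isotropy is compatible with submodular 2-cliques between nearest neighbours. For the potentials themselves we found the following.

- In the plane, one explicit potential gives every straight edge its exact length and makes it a global minimizer. Only the pixels cut by the edge have fractional labels.
- With $q$ labels, the least possible anisotropy of a planar submodular model of the form (1) has order $q^{-2}$.
- In every dimension, a second potential has exactly the Euclidean perimeter as its limit.

For labelling problems on a periodic planar domain we found the following.

- Ordered labels need one graph cut and no sequence of moves. The error in the minimum is $O(h+q^{-2})$ for bounded data, and $O(h^2+q^{-2})$ for Lipschitz data convex in the label.
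- Unordered labels admit submodular expansion moves. For bounded nonnegative data, their local minima are asymptotically within a factor two of the Euclidean Potts optimum.

We have not shown second-order accuracy for data that are nonconvex in the label. We also do not know whether edges of bounded width can be exact in three dimensions. The practical performance of the models remains to be tested.
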